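\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{What Polynomial Cuts Can Compute:\\ Moment Determinacy and Convergence Rates for a Dual Algorithm in Mixed Singular/Continuous Control and Reinsurance}
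\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
We study a multi-stage dual algorithm with polynomial cuts of a fixed even degree $n\geq4$ for mixed singular/continuous control and stopping of jump-diffusions. Under continuity, growth and Lyapunov assumptions, we identify its limit as the stages shrink. The limit is the dual value of a larger problem, in which the controller may replace the noise by any L\'evy noise that the cuts cannot rule out. In particular, quartic cuts suffice for diffusions in every dimension.

We then consider the Cram\'er--Lundberg model with dividends, capital injections and proportional reinsurance. Retention and premium are bounded away from zero, and the claims have a density and finite moments $m_j$. If the claim law is moment indeterminate, a gap persists at all degrees. Without reinsurance, the gap vanishes as $n\to\infty$ if and only if the law is determinate. Under a mild bound on the density, the gap is $O\big((\sum_{j\leq n}m_j^{-1/(2j)})^{-2}\big)$. If, in addition, the logarithm of a claim has a positive log-concave density, this order is exact, and it is also the accuracy with which $n$ moments determine the value function. It equals $1/n$ for exponential claims.

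\section{Preliminaries}
\subsection{Introduction}

An insurer receives claims $C_i$ at the jump times $T_i$ of a Poisson process. It retains a proportion $u$ of each claim, pays dividends $L$ and receives capital $I$, so that its reserve is
\[
X_t=x+\int_0^tp(X_s,u_s)\,ds-\sum_{T_i\leq t}u_{T_i}C_i-L_t+I_t .
\]
Capital costs $k>1$ per unit, and a deficit that is not covered causes bankruptcy, at a time $\sigma$. The owners solve
\[
\textnormal{maximize over }(u,L,I),\qquad \E_x\Big[\int_0^\sigma e^{-qs}(dL_s-k\,dI_s)\Big].
\]
Without reinsurance, for exponential claims and a constant premium, the solution is explicit \cite{AGLW}. For other claims one must expect band strategies \cite{AM}. A long-standing practice is to approximate the claim law by matching moments \cite{DV,AGAS}.

Goreac, Li and Xu \cite{GLX} take another route. In the line of \cite{Taksar,BGQ}, they write the problem as a linear program over occupation measures and prove that there is no duality gap. They then propose to split it into stages and to bound the value by polynomial cuts. This combines dual dynamic programming \cite{PP} with moment relaxations \cite{LHPT}, as Hohmann, Warrington and Lygeros \cite{HWL} had done in discrete time. The convergence of the procedure is not studied in \cite{GLX}.

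The guarantees for moment relaxations in \cite{LHPT,HWL}, and the rates in \cite{KHJ,STL}, concern compact state spaces and a degree that tends to infinity. Partitions of the domain are used in \cite{HER} to tighten low-degree bounds. On unbounded domains, moment determinacy appears as a sufficient condition for convergence in option pricing \cite{LPZ}. The proposal of \cite{GLX} therefore raises two questions. Can many short stages replace a high degree? And, since a polynomial sees the claim law only through its moments, what happens when claims are unbounded?

\medskip
\textbf{Contributions and positioning.} We answer both questions for a version of the algorithm that keeps all its cuts and whose stages have a random length of mean $h$.
\begin{enumerate}
\item Under Assumption \ref{AssGen}, the bounds of degree $n$ converge as $h\to0$ to the dual value $V_n$ of an explicit enlarged problem (Theorem \ref{ThmLimit}). This holds in any dimension, with degenerate diffusion, jumps, singular controls and stopping.
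\item For diffusions, $V_4$ is already the dual value $V$ of the original problem. Degree $2\ell+4$ suffices when there are $\ell$ possible jumps (Corollary \ref{CorExact}). For continuous control of diffusions with bounded Lipschitz data and a large discount rate, the error is $O(h^{1/2-1/n})$.
\item For the reinsurance model (Assumption \ref{AssIns}), an indeterminate claim law, such as the lognormal, leaves a gap that neither the degree nor the number of stages can remove. Without reinsurance, determinacy is necessary and sufficient. With reinsurance, Carleman's condition is sufficient (Theorem \ref{ThmDet}).
\item Under the two density conditions of Theorem \ref{ThmRate}, the gap has the order of the inverse square of the partial Carleman sum. No method that reads only $n$ moments of the claims can guarantee a better order.
\end{enumerate}
We have not found these results in the literature. Several tools are classical: the duality behind Chebyshev inequalities \cite{Isii}, comparison by touching test functions \cite{BS}, shaking of the coefficients \cite{Krylov}, one-sided approximation \cite{Freud}, Bang's argument for quasi-analytic classes \cite{Bang}, and the conditions of Krein and Lin \cite{Lin}. Partial Carleman sums were used in \cite{KM} to bound distances between laws with common moments.

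\medskip
\textbf{Organisation.} Section \ref{S2} presents the general problem and the reinsurance model. Section \ref{S3} describes the algorithm. Section \ref{S4} treats a fixed degree, and Section \ref{S5} lets the degree grow in the reinsurance model. The proofs are in the Appendix.

\subsection{Notations}
\begin{itemize}
\item $n\geq4$ is an even integer, $x^+:=\max\{x,0\}$, and $\|\cdot\|_\infty$ is the supremum norm.
\item $\cC$ is the set of $C^2$ functions on $\R^d$ with bounded Hessian.
\item $\cP_n$ is the set of polynomials of degree at most $n$ whose homogeneous part of degree $n$ is non-negative (possibly zero).
\item $\cP_n^R$ is the compact convex set of those $P\in\cP_n$ whose coefficients are bounded by $R$ and which satisfy $P(y)\geq|y|^n/R-R$ for all $y$.
\item A finite measure on $\R^d$ is \emph{determinate} if no other positive measure on $\R^d$ has the same moments.
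\item In estimates, $c$ and $C$ are positive constants that may change from line to line.
\end{itemize}

\section{Description of the Problem}\label{S2}
\subsection{Basic Assumptions}

An \emph{action} is a tuple $\alpha=(a,b,\nu,\varkappa,r)$. It consists of a matrix $a\succeq0$, a drift $b\in\R^d$, a measure $\nu$ on $\R^d\setminus\{0\}$ integrating $|z|^2+|z|^n$, a discount rate $\varkappa\geq0$ and a reward $r\in\R$. Its generator is
\[
\cL^\alpha\phi(x):=\operatorname{tr}\big(aD^2\phi(x)\big)+b\cdot D\phi(x)+\int\big(\phi(x+z)-\phi(x)-z\cdot D\phi(x)\big)\nu(dz)-\varkappa\phi(x).
\]
It obeys the maximum principle:
\begin{equation}\label{MP}
\phi\leq\tilde\phi\ \text{ and }\ \phi(x)=\tilde\phi(x)\quad\Longrightarrow\quad\cL^\alpha\phi(x)\leq\cL^\alpha\tilde\phi(x).
\end{equation}
A singular control in direction $e$ with unit reward $r$ is the action $(0,e,0,0,r)$. Stopping with reward $r$ is the action $(0,0,0,1,r)$.

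Let $U$ be a compact metric space, and let $\Gamma\subset\R^d\times U$ be closed, with non-empty sections $U(x)$. Each $(x,u)\in\Gamma$ carries, measurably, an action with generator $\cL^u$, jump measure $\nu(x,u,\cdot)$ and reward $r(x,u)$. The Hamiltonian and the dual value are
\[
H[\phi](x):=\sup_{u\in U(x)}\big(\cL^u\phi(x)+r(x,u)\big),\qquad V(x):=\inf\{\phi(x):\phi\in\cC,\ H[\phi]\leq0\}.
\]
In the absence of a duality gap (see \cite{Taksar,BGQ,GLX}), $V$ is the value function of the control problem.

\begin{definition}\label{DefSat}
The set $\cA_n(x)$ consists of the actions $\alpha$ for which there is a probability $\mu$ on $U(x)$ such that the reward of $\alpha$ is $r^\alpha=\int r(x,u)\mu(du)$ and
\begin{equation}\label{Sat}
\cL^\alpha P(x)\leq\int\cL^uP(x)\,\mu(du),\qquad P\in\cP_n .
\end{equation}
We set
\[
H_n[\phi](x):=\sup_{\alpha\in\cA_n(x)}\big(\cL^\alpha\phi(x)+r^\alpha\big),\qquad V_n(x):=\inf\{\phi(x):\phi\in\cC,\ H_n[\phi]\leq0\}.
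\]
\end{definition}

Equality holds in \eqref{Sat} when $\deg P<n$. Thus the controller may mix the original actions, and then replace the noise by any L\'evy noise with the same cumulants of order less than $n$ and no larger cumulants of order $n$. Clearly $H\leq H_{n+2}\leq H_n$ and $V\leq V_{n+2}\leq V_n$.

\begin{assumption}\label{AssGen}\ \\
\textbf{[A1$_n$]}: The discount rates are bounded. The reward $r(x,u)$ and, for each polynomial $P$ of degree at most $n$, the function $\cL^uP(x)$ are continuous on $\Gamma$ and $O(1+|x|^n)$.\\
\textbf{[A2]}: There are $\psi_0,\chi\in\cC$ such that $H_4[\psi_0]\leq0$, $\sup H_4[\chi]<0$, $\psi_0-V$ is bounded, and $\chi-\psi_0\to+\infty$ at infinity.
\end{assumption}

The function $\psi_0$ is the crude bound from which the algorithm starts.

\subsection{The Reinsurance Model and Immediate Properties}

\begin{assumption}\label{AssIns}
Let $\lambda,q>0$, $k>1$ and $0<u_0\leq1$. The premium $p$ is continuous on $\R_+\times[u_0,1]$, with $0<p_*\leq p(0,u)\leq p_0$. It is non-decreasing and $p_1$-Lipschitz in $x$, with $p_1<q$. The claim law $F$ has a density $f$ on $\R_+$ and finite moments $m_j:=\int y^jF(dy)$ of all orders.
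\end{assumption}

The case $u_0=1$ is the model without reinsurance. For a law $G$ on $\R_+$, put
\[
\cL^u_G\phi(x):=p(x,u)\phi'(x)+\lambda\int\phi(x-uy)G(dy)-(\lambda+q)\phi(x).
\]
The premium is kept fixed when $G$ varies. Injection and bankruptcy are available everywhere, while dividends and continuation require $x\geq0$. Hence
\[
H[\phi]=\begin{cases}\max\big\{\phi'-k,\ -\phi,\ 1-\phi',\ \max_{u_0\leq u\leq1}\cL^u_F\phi\big\}&\text{on }[0,\infty),\\ \max\{\phi'-k,\ -\phi\}&\text{on }(-\infty,0).\end{cases}
\]
Let $\mathbf S^G$ be the set of Lipschitz functions $\phi\geq0$ with $0\leq\phi'\leq k$ a.e.\ on $\R$, and with $\phi'\geq1$ and $\max_u\cL_G^u\phi\leq0$ a.e.\ on $\R_+$.

\begin{proposition}\label{PropV}
Under Assumption \ref{AssIns}, for every law $G$ on $\R_+$ the set $\mathbf S^G$ has a smallest element $V^G$. It has the following properties.
\begin{enumerate}[label=\arabic*)]
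\item $V^G(x)=(V^G(0)+kx)^+$ for $x\leq0$. For $x\geq0$ and $u\in[u_0,1]$, one has $\frac{p_*}{\lambda+q}\leq V^G(x)-x\leq\frac{p_0}q$ and
\begin{equation}\label{Stay}
(\lambda+q)V^G(x)\geq p(x,u)+\lambda\int V^G(x-uy)G(dy).
\end{equation}
\item $(V^G)''$ is a measure whose total variation is bounded independently of $G$.
\item Equality holds in \eqref{Stay} for at least one pair $(x,u)$.
\item $V^F=V$, and Assumption \ref{AssGen} holds for every $n$.
\end{enumerate}
\end{proposition}

That $V$ is the value of the insurer's problem is the duality result \cite[Theorem 4.1 and Proposition 5.1]{GLX}. Our proofs use only the description above. We write $(x_*,u_*)$ for a pair given by assertion 3) when $G=F$.

\section{The Multi-stage Dual Algorithm}\label{S3}

In \cite{GLX} a stage has a deterministic horizon, and every cut must be a super-solution on the whole computational domain. We instead end a stage when a clock reaches an independent exponential level of mean $h$. The clock runs during singular moves too; before bankruptcy in the reinsurance model it is $t+L_t+I_t$. The terminal measure of a stage is then $1/h$ times its occupation measure. Given an upper bound $\psi$ on the value, the forward problem at $x$ reads
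\[
\sup_{\gamma\geq0}\int_\Gamma\Big(r+\frac\psi h\Big)d\gamma\qquad\text{s.t.}\qquad\frac1h\int_\Gamma P\,d\gamma=P(x)+\int_\Gamma\cL^uP\,d\gamma,\quad\deg P\leq n .
\]
Its dual constraint is the following.

\begin{definition}
A polynomial $P\in\bigcup_R\cP_n^R$ is a \emph{cut over} $\psi$ if
\begin{equation}\label{Cut}
P-hH[P]\geq\psi\quad\text{on }\R^d .
\end{equation}
We denote by $V_{n,h}$ the infimum of all functions obtained from $\psi_0$ by finitely many updates $\psi\leftarrow\min\{\psi,P\}$, where $P$ is a cut over the current $\psi$.
\end{definition}

Condition \eqref{Cut} is convex in $P$. It forces $H[P]\leq0$ only where $P\leq\psi$, which is why a low degree can be enough. The function $V_{n,h}$ is the best bound that any rule for selecting cuts can reach. The following simple rule will do.

\begin{center}
\begin{tabular}{l}
\hline\hline
\textbf{Algorithm: Multi-stage DDP of degree $n$}\\ \hline
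\textbf{Input:} stage length $h$, size bound $R$, mesh $\zeta$.\quad\textbf{Output:} upper bound $\psi$.\\ \hline
Step (a): $\psi\leftarrow\psi_0$.\\
Step (b): \textbf{Sweep.} For each $x\in\zeta\mathbb Z^d$ with $|x|\leq R$:\\
\qquad\qquad minimize $P(x)$ among the cuts $P\in\cP_n^R$ over $\psi$;\\
\qquad\qquad if there is such a cut, set $\psi\leftarrow\min\{\psi,P\}$.\\
Step (c): Repeat Step (b).\\ \hline\hline
\end{tabular}
\end{center}

\begin{remark}
Each subproblem is a semi-infinite convex program in $\binom{n+d}{d}$ variables. We assume that \eqref{Cut} is enforced exactly, and we do not bound the degree of sum-of-squares certificates for it. Requiring such certificates can only increase the output, so our lower bounds on the error remain valid in that case.
\end{remark}

\section{The Limit at a Fixed Degree}\label{S4}

\begin{theorem}\label{ThmLimit}
Let Assumption \ref{AssGen} hold.
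\begin{enumerate}[label=\arabic*)]
\item For every $h>0$, one has $V\leq V_n\leq V_{n,h}$.
\item For every $x\in\R^d$, one has $\lim_{h\to0}V_{n,h}(x)=V_n(x)$.
\end{enumerate}
More precisely, fix $x$ and $\eps>0$. If $h$ is small enough, then $R$ large enough, then $\zeta$ small enough, the algorithm gives $\psi(x)\leq V_n(x)+\eps$ after finitely many sweeps.
\end{theorem}

Short stages thus remove the whole error due to the shape of the value function. What remains is a moment problem for the jumps.

\begin{corollary}\label{CorExact}
Let Assumption \ref{AssGen} hold.
\begin{enumerate}[label=\arabic*)]
\item Suppose that, for each $x$, the measures $\nu(x,u,\cdot)$, $u\in U(x)$, are carried by a common set of at most $\ell$ points. If $n\geq2\ell+4$, then $V_n=V$. In particular, without jumps, $V_{4,h}\to V$ as $h\to0$.
\item Suppose that \textbf{[A1$_n$]} holds for all $n$, and that $|z|^4\int\nu(x,u,dz)\mu(du)$ is determinate for every $x$ and every probability $\mu$ on $U(x)$. Then $V_n\downarrow V$ pointwise.
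\end{enumerate}
\end{corollary}

Degree four is the first at which Brownian motion can be recognised: its generator and that of the symmetric walk with unit jumps agree on cubic polynomials.

\begin{proposition}\label{PropDiff}
Let $U(x)=U$ and $\cL^u\phi=\frac12\operatorname{tr}(\sigma\sigma^\top D^2\phi)+b\cdot D\phi-q\phi$. Assume that $\sigma$, $b$ and $r$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. Take $\psi_0\equiv\|r\|_\infty/q$. If $q$ is large enough in terms of the Lipschitz constants of $\sigma$ and $b$, then
\[
0\leq V_{n,h}-V\leq C_n\,h^{\frac12-\frac1n},\qquad0<h\leq1 .
\]
For no degree $n$ does such a bound hold with an exponent larger than $1/2$, uniformly over rewards that are bounded by $1$ and $1$-Lipschitz.
\end{proposition}

\section{Reinsurance: Determinacy and the Exact Order of the Gap}\label{S5}

Let $\cG_n$ be the set of laws on $\R_+$ whose first $n$ moments are $m_1,\dots,m_n$. Put
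\[
\Delta_n:=\sup_{G\in\cG_n}\|V^G-V\|_\infty,\qquad N_n:=\sum_{j=1}^nm_j^{-1/(2j)} .
\]
A method that reads the claim law only through $m_1,\dots,m_n$ returns the same answer on all of $\cG_n$. Its worst error there is therefore at least $\Delta_n/2$. Carleman's sufficient condition for determinacy is $N_n\to\infty$.

\begin{theorem}\label{ThmDet}
Let Assumption \ref{AssIns} hold.
\begin{enumerate}[label=\arabic*)]
\item If $F$ is indeterminate, then $\inf_{n,h}\big(V_{n,h}(x_*)-V(x_*)\big)>0$ and $\inf_n\Delta_n>0$.
\item Suppose that the law of $\Theta C_1$ is determinate for every $[u_0,1]$-valued $\Theta$ independent of $C_1$; this holds if $N_n\to\infty$. Then $V_n\downarrow V$ pointwise.
\end{enumerate}
In particular, when $u_0=1$, one has $\lim_{n\to\infty}\lim_{h\to0}V_{n,h}=V$ if and only if $F$ is determinate.
\end{theorem}

\begin{theorem}\label{ThmRate}
Let Assumption \ref{AssIns} hold. The constants below do not depend on $n$.
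\begin{enumerate}[label=\arabic*)]
\item If $(\sqrt y+y)f(y)$ is bounded, then
\[
\max\{\|V_n-V\|_\infty,\ \Delta_n\}\leq CN_n^{-2}.
\]
\item If $\log C_1$ has a positive log-concave density on $\R$, then
\[
\min\{V_n(x_*)-V(x_*),\ \Delta_n\}\geq cN_n^{-2}.
\]
\end{enumerate}
\end{theorem}

Under both conditions, the limit of the algorithm has the best order that $n$ moments allow. The bound on $\Delta_n$ also shows that \emph{every} law in $\cG_n$, for instance a Gauss quadrature of $F$, reproduces the value function to that order.

\begin{example}
The laws in the first three rows satisfy both conditions of Theorem \ref{ThmRate}. Those in the last row satisfy the second one.
\begin{center}\upshape
\begin{tabular}{lcc}
\hline
Claim law & Order of $N_n$ & Order of $\|V_n-V\|_\infty$ and $\Delta_n$\\ \hline
exponential, gamma of shape $\geq\frac12$, inverse Gaussian & $\sqrt n$ & $1/n$\\
Weibull of shape $\beta>\frac12$ & $n^{1-1/(2\beta)}$ & $n^{1/\beta-2}$\\
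Weibull of shape $\frac12$ & $\log n$ & $(\log n)^{-2}$\\
Weibull of shape $<\frac12$, lognormal & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
Exponential claims with proportional reinsurance are the case worked out in \cite[Example 5.1]{GLX}.
\end{example}

\section*{Conclusions}
Under the assumptions above, shortening the stages replaces raising the degree for diffusions and for finitely many jumps. For the usual claim densities it does not, and the remaining error is governed by the Carleman sum. This obstruction concerns methods that use the raw moments of the claims. It says nothing against truncated moments or Laplace transforms.

Our rates in $n$ are obtained after letting $h\to0$. We have not estimated the total cost of the algorithm, and the best exponent in Proposition \ref{PropDiff} is located only between $\frac12-\frac1n$ and $\frac12$.

\section{Appendix}
\subsection{Proof of Proposition \ref{PropV}}

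The set $\mathbf S^G$ contains $x^++p_0/q$, is equi-Lipschitz, and is stable under minima and decreasing limits. It therefore has a smallest element, which we denote by $W$.

\emph{Assertion 1).} On $\R_-$ one has $W\geq(W(0)+kx)^+$. Replacing $W$ there by this function keeps it in $\mathbf S^G$, so equality holds. Inequality \eqref{Stay} follows from $W'\geq1$, $\cL^u_GW\leq0$ and continuity. It gives $W(0)\geq p_*/(\lambda+q)$, and the bounds follow.

\emph{Assertion 2).} For $x\geq0$ and $v\in\R$, put
\[
\Psi(x,v):=\min\Big\{k,\ \min_u\frac{(\lambda+q)v-\lambda\int W(x-uy)G(dy)}{p(x,u)}\Big\},\qquad s(x):=\Psi(x,W(x)).
\]
These functions are locally Lipschitz, uniformly in $G$, and $1\leq W'\leq s$ a.e. Let $O:=\{x>0:s(x)>1\}$.

Around a point of $O$, take a short interval $[x_1,x_2]\subset O$. Let $w$ solve $w'=\Psi(x,w)$ with $w(x_2)=W(x_2)$. By comparison, $w\leq W$ on the interval. Define $\tilde W:=\max\{W(x_1)+x-x_1,\,w\}$ on $[x_1,x_2]$, and $\tilde W:=W$ elsewhere. Then $\tilde W$ is continuous and $\tilde W\leq W$. If the interval is short enough, $\Psi>1$ along both competing graphs, so $1\leq\tilde W'\leq\Psi(x,\tilde W)$ there. Hence $\tilde W\in\mathbf S^G$, and $\tilde W=W$ by minimality.

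Consequently, each component of $O$ consists of an initial part where $W'=1$ and a final part where $W'=s$; either may be empty. On $\R_+\setminus O$, $W'=s=1$ a.e.

Let $\bar x:=2p_0/(q-p_1)$. Since $W$ is non-decreasing and $W(x)\geq x$, for $x\geq\bar x$ we have
\[
s(x)\geq\min\Big\{k,\frac{qx}{p_0+p_1x}\Big\}\geq\min\Big\{k,\frac{2q}{q+p_1}\Big\}>1 .
\]
As $W-x$ is bounded on $\R_+$, $W'=1$ on the whole unbounded component of $O$. So the variation of $W'$ on $(0,\infty)$ is at most $k$ plus the variation of $s$ on $[0,\bar x]$. With 1), this proves 2).

\emph{Assertion 3).} Otherwise $s>1$ on $[0,\infty)$. Then $\inf s>1$ and $W'=1$ on $(0,\infty)$, so $\cL^u_GW\leq-(\inf s-1)p_*$. Hence $(W-\delta)^+\in\mathbf S^G$ for small $\delta>0$, contradicting minimality.

\emph{Assertion 4).} Let $\eta$ be a smooth probability density on $[0,1]$ with compact support, and set
\begin{equation}\label{Moll}
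W_\eps(x):=\int W(x+\eps t)\eta(t)\,dt .
\end{equation}
Since $p$ is non-decreasing in $x$, $W_\eps\in\mathbf S^G\cap\cC$. Also $W\leq W_\eps\leq W+k\eps$. For $G=F$ this gives $V\leq V^F$. Conversely, if $H[\phi]\leq0$, replacing $\phi$ on $\R_-$ by $(\phi(0)+kx)^+$ gives a smaller function in $\mathbf S^F$. Thus $V=V^F$.

Condition \textbf{[A1$_n$]} is clear. Take smooth convex $\psi_0$ and $\chi$. Let $\psi_0$ have slope $0$ on $(-\infty,-1]$ and $1$ on $\R_+$. Let $\chi$ have slope $-1$ on $(-\infty,-1]$ and $(1+k)/2$ on $\R_+$. For an action in $\cA_4(x)$, the diffusion and jump terms are at most $\frac12\lambda m_2\|\phi''\|_\infty$ times the weight that $\mu$ gives to continuation. Since $p_1<q$, adding large constants to $\psi_0$ and $\chi$ yields \textbf{[A2]}.\qed

\subsection{Proof of Theorem \ref{ThmLimit}}

We use the following form of the Hahn--Banach and Riesz theorems (compare \cite{Isii}). Let $Z$ be a compact metric space, let $E\subset C(Z)$ be a subspace containing the constants, and let $\Lambda$ be a positive linear functional on $E$. For each $w\in C(Z)$ there is a measure $\xi\geq0$ that represents $\Lambda$ on $E$ and satisfies
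\begin{equation}\label{HB}
\int w\,d\xi=\inf\{\Lambda(Q):Q\in E,\ Q\geq w\}.
\end{equation}
Indeed, the right-hand side is sublinear in $w$, and one takes a linear minorant that is exact at $w$.

\begin{lemma}\label{LemDual}
For $\phi\in\cC$ and $x\in\R^d$,
\[
H_n[\phi](x)=\inf\{H[P](x):P\in\cP_n,\ P\geq\phi,\ P(x)=\phi(x)\}.
\]
\end{lemma}

\begin{proof}
The inequality $\leq$ follows from \eqref{MP} and \eqref{Sat}. For the converse, take $x=0$ and let $l$ be the tangent plane of $\phi$ at $0$. The competitors are $P=l+Q$, where $Q\geq\phi-l$ is a combination of monomials of degrees $2,\dots,n$. By the minimax theorem, there is a probability $\mu$ on $U(0)$ for which the infimum equals
\[
\int\big(\cL^ul(0)+r(0,u)\big)\mu(du)+\inf_Q\int\cL^uQ(0)\,\mu(du).
\]
Let $\varpi(z):=|z|^2+|z|^n$. In polar coordinates, $Q/\varpi$ and $w:=(\phi-l)/\varpi$ extend continuously to $Z:=[0,\infty]\times S^{d-1}$. The function $w$ vanishes at infinite radius, because $n>2$. The functional $Q/\varpi\mapsto\int\cL^uQ(0)\mu(du)$ is positive by \eqref{MP}. Let $\xi$ be given by \eqref{HB}.

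Define $\alpha$ by $a:=\frac12\int_{\{0\}\times S^{d-1}}\theta\theta^\top d\xi$ and $\nu:=\xi/\varpi$ on $\R^d\setminus\{0\}$, with the $\mu$-averages as drift, discount rate and reward. We have discarded only the mass at infinite radius. There $Q/\varpi$ is the homogeneous part of degree $n$ of $Q$, so \eqref{Sat} holds. By \eqref{HB}, $\cL^\alpha\phi(0)+r^\alpha$ equals the infimum.
\end{proof}

\begin{lemma}\label{LemSweep}
Let $\phi$ be continuous, with $\phi\geq\psi_0$ outside a closed ball $B$ centred at $0$. Suppose there are $\delta,R_1>0$ and, for each $x\in B$, a polynomial $P_x\in\cP_n^{R_1}$ such that
\begin{equation}\label{Touch}
P_x(x)=\phi(x),\qquad P_x-hH[P_x]\geq\phi+\delta\ \text{ on }\R^d .
\end{equation}
Then, for $R$ large and $\zeta$ small, finitely many sweeps give $\psi\leq\phi$. In particular $V_{n,h}\leq\phi$.
\end{lemma}

\begin{proof}
Put $\delta':=\delta/(1+h\sup\varkappa)$ and $M_0:=\sup(\psi_0-\phi)^+$. Suppose that $\psi\leq\phi+M$ at the start of a sweep, with $0\leq M\leq M_0$. By \eqref{Touch}, $P_x+M-\delta'$ is a cut over $\psi$ throughout the sweep. It lies in $\cP_n^R$ if $R$ is large. So the cut selected at a trial point $x\in B$ is at most $\phi(x)+M-\delta'$ at $x$.

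The elements of $\cP_n^R$ are equi-Lipschitz on $B$. For $\zeta$ small, the sweep therefore ends with $\psi\leq\phi+M-\delta'/2$ on $B$. Hence $\psi\leq\phi+(M-\delta'/2)^+$ everywhere, and we iterate.
\end{proof}

\begin{lemma}\label{LemLocal}
Let $\phi\in\cC$, with $\phi\geq\psi_0$ outside a closed ball $B$ centred at $0$ and $H_n[\phi]<0$ on $B$. Then Lemma \ref{LemSweep} applies for all small $h$.
\end{lemma}

\begin{proof}
Fix $x_0\in B$. Lemma \ref{LemDual} gives $P\geq\phi$ with $P(x_0)=\phi(x_0)$ and $H[P](x_0)<0$. Adding a small multiple of $\varpi(\cdot-x_0)$, we may assume that $w:=P-\phi\geq\eps\varpi(\cdot-x_0)$. Then $D^2w(x_0)$ is positive definite. By \textbf{[A1$_n$]}, $H[P]$ is upper semicontinuous. So there are $\delta>0$ and a ball $B'$ around $x_0$ on which $w$ is convex and $H[P]\leq-2\delta$.

Put $P_x(y):=P(y)-w(x)-Dw(x)\cdot(y-x)$. The affine correction tends to $0$ as $x\to x_0$. For $x$ near $x_0$ we thus have $P_x(x)=\phi(x)$ and
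\[
\begin{aligned}
&P_x\geq\phi,&&H[P_x]\leq-\delta&&\text{on }B',\\
&P_x-\phi\geq c(1+|y|^n),&&H[P_x]\leq C(1+|y|^n)&&\text{outside }B'.
\end{aligned}
\]
For small $h$ this gives $P_x-hH[P_x]\geq\phi+h\delta$ on $\R^d$. Finally, cover $B$ by finitely many such neighbourhoods.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLimit}]
\emph{Assertion 1).} We show by induction that every iterate $\psi$ has the following property: for each $\eps>0$ there is $\phi\in\cC$ with $H_n[\phi]\leq0$ and $\phi\leq\psi+\eps$. This holds for $\psi_0$.

Given such a $\phi$ and a cut over $\psi$, add $\eps$ to the cut. We obtain a cut $P$ over $\phi$, and $H[P]<0$ wherever $P<\phi$. Let $S$ be smooth and concave, with $0\leq S'\leq1$, $S=0$ on $\R_+$ and $S(t)\leq\min\{t,0\}+\eps$. The function $\tilde\phi:=\phi+S(P-\phi)$ equals $\phi$ outside a compact set. So $\tilde\phi\in\cC$, and $\tilde\phi\leq\min\{\phi,P\}+\eps$.

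Fix $x$, and put $t:=(P-\phi)(x)$ and $\theta:=S'(t)$. By concavity, $S(t)-\theta t\geq S(0)=0$, and
\[
\tilde\phi\leq(1-\theta)\phi+\theta P+S(t)-\theta t,
\]
with equality at $x$. By \eqref{MP} and \eqref{Sat},
\[
H_n[\tilde\phi](x)\leq(1-\theta)H_n[\phi](x)+\theta H[P](x)\leq0,
\]
since $\theta>0$ only if $t<0$. This completes the induction.

\emph{Assertion 2).} Let $\phi_1\in\cC$ satisfy $H_n[\phi_1]\leq0$, and put $\phi:=(1-\eta)\phi_1+\eta\chi$ with $0<\eta<1$. Then $H_n[\phi]<0$. Moreover $\phi-\psi_0\geq(1-\eta)(V-\psi_0)+\eta(\chi-\psi_0)$ tends to $+\infty$. By Lemmas \ref{LemLocal} and \ref{LemSweep}, the algorithm reaches $\psi\leq\phi$ for all small $h$. It remains to choose $\phi_1(x)$ close to $V_n(x)$ and $\eta$ small.
\end{proof}

\subsection{Proofs of Corollary \ref{CorExact} and Proposition \ref{PropDiff}}

\begin{proof}[Proof of Corollary \ref{CorExact}]
\emph{Assertion 1).} Take $x=0$ and $\alpha\in\cA_n(0)$, with mixture $\mu$. Let $z_1,\dots,z_\ell$ be the possible jumps. Testing \eqref{Sat} with $|z|^4\prod_i|z-z_i|^2$ shows that the jump measure of $\alpha$ is carried by these points. The polynomials $|z|^4\prod_{i\neq j}|z-z_i|^2$ have degree less than $n$, and they identify its masses. Polynomials of degree at most two then identify $a$, $b$ and $\varkappa$. So $\alpha$ is the $\mu$-average of the original actions, and $H_n=H$.

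\emph{Assertion 2).} Let $H[\phi_1]\leq0$ and $\phi:=(1-\eta)\phi_1+\eta\chi$. Then $H[\phi]<0$, and $\phi\geq\psi_0$ outside a ball $B$. We claim that $H_n[\phi]<0$ on $B$ for large $n$. Given this, Lemma \ref{LemLocal} yields $V_n\leq V_{n,h}\leq\phi$ for small $h$, and the assertion follows.

If the claim fails, there are $n_j\to\infty$, $x_j\in B$ and $\alpha_j\in\cA_{n_j}(x_j)$ with $\cL^{\alpha_j}\phi(x_j)+r^{\alpha_j}\geq-1/j$. Let $\mu_j$ be the mixtures and $\nu_j$ the jump measures. We may assume that $x_j\to x$ and $\mu_j\to\mu$, where $\mu$ is carried by $U(x)$. Put $\bar\nu:=\int\nu(x,u,\cdot)\mu(du)$. By \eqref{Sat} and continuity, each moment of $|z|^4\nu_j$ tends to that of $|z|^4\bar\nu$. By determinacy, these measures converge weakly.

Let $P_j$ be the second-order Taylor polynomial of $\phi$ at $x_j$. Then
\[
\cL^{\alpha_j}\phi(x_j)=\int\cL^uP_j(x_j)\,\mu_j(du)+\int(\phi-P_j)(x_j+z)\,\nu_j(dz).
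\]
The last integrand is $O(|z|^2)$, and it is $o(|z|^2)$ as $z\to0$, uniformly in $j$. Also $\int|z|^2d\nu_j$ is bounded. So we may cut off a neighbourhood of $0$ and pass to the limit. This gives $\int(\cL^u\phi(x)+r(x,u))\mu(du)\geq0$, contradicting $H[\phi]<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropDiff}]
Assumption \ref{AssGen} holds with $\chi=C+\sqrt{1+|x|^2}$. We use the following result on shaking the coefficients \cite{Krylov,BJ}. For large $q$ and $0<\eps\leq1$, there is a smooth $v_\eps$ within $C\eps$ of the value function, with $H[v_\eps]\leq0$ and $\|D^jv_\eps\|_\infty\leq C_j\eps^{1-j}$ for $j\geq1$. Together with It\^o's formula, this also shows that the value function is $V$.

Take $\eps:=h^{1/2-1/n}$ and $\phi:=v_\eps+A\eps+\eta\sqrt{1+|x|^2}$, with $0<\eta\leq\eps$. Then $H[\phi]\leq(C-qA)\eps$. Let $P_x$ be the Taylor polynomial of $\phi$ at $x$ of degree $n-1$, plus $M\eps^{1-n}|y-x|^n$. Write $t:=|y-x|$ and $w:=P_x-\phi$. For a large constant $M$,
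\[
w\geq\eps^{1-n}t^n,\qquad|D^iw|\leq C\eps^{1-n}t^{n-i}\quad(i=1,2).
\]
Since $\eps^{1-n}h^{n/2}=h\eps$, we get
\[
P_x-hH[P_x]-\phi\geq(qA-C)h\eps+\eps^{1-n}\big(t^n-Ch(t^{n-2}+t^{n-1})\big)\geq(qA-C)h\eps .
\]
For $A$ large, Lemma \ref{LemSweep} gives $V_{n,h}\leq\phi$. Let $\eta\to0$.

For the last statement, take $d=1$ and $\cL\phi=\frac12\phi''-q\phi$. Let $Z$ have the centred Laplace law of variance $h/(1+qh)$. For polynomials $P$,
\[
(1+qh)P(x)=\E\big[(P-h\cL P)(x+Z)\big].
\]
The first $n$ moments of the standard Laplace law form an interior point of the convex hull of the moment curve. They are therefore matched by a law on finitely many rationals. So, for $\deg P\leq n$, we may replace $Z$ by a variable with values in $\tau\mathbb Z$, where $\tau=c_n\sqrt{h/(1+qh)}$.

Choose $r(x):=\frac\tau{2\pi}\cos\frac{2\pi x}\tau$. By \eqref{Cut}, the inequality $\psi\geq\frac\tau{2\pi q}$ on $\tau\mathbb Z$ survives every update. On the other hand, $V(0)=\frac\tau{2\pi}(q+2\pi^2\tau^{-2})^{-1}$. The gap at $0$ is thus at least $c\sqrt h$ for small $h$.
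\end{proof}

\subsection{Proof of Theorem \ref{ThmDet}}

Put $w(y):=V(x_*-u_*y)$ for $y\geq0$. This function is bounded and non-negative, with $w(0)>0$. It vanishes beyond $y_0:=(x_*+V(0)/k)/u_*$, and it equals $ku_*(y_0-y)^+$ near $y_0$. Define
\[
e_n:=\inf\Big\{\int(P-w)\,dF:\ \deg P\leq n+1,\ P\geq w\text{ on }\R_+\Big\}.
\]

\begin{lemma}\label{LemGap}
One has $V_n(x_*)-V(x_*)\geq\frac\lambda{\lambda+q}e_n$ and $\Delta_n\geq\frac\lambda{2\lambda+q}e_n$.
\end{lemma}

\begin{proof}
Apply \eqref{HB} on $[0,\infty]$, after dividing all functions by $1+y^{n+1}$. Mass at infinity affects only the moment of order $n+1$. We obtain $G\in\cG_n$ with $\int w\,dG=\int w\,dF+e_n$. By the choice of $(x_*,u_*)$,
\begin{equation}\label{Gain}
p(x_*,u_*)+\lambda\int V(x_*-u_*y)G(dy)=(\lambda+q)V(x_*)+\lambda e_n .
\end{equation}
The generator $\cL_G^{u_*}$, with zero reward, defines an action in $\cA_n(x_*)$. If $H_n[\phi]\leq0$, then $\cL_G^{u_*}\phi(x_*)\leq0$, $\phi'(x_*)\geq1$ and $\phi\geq V$. So $(\lambda+q)\phi(x_*)$ is at least the left-hand side of \eqref{Gain}, which proves the first bound.

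By \eqref{Stay} for $V^G$, the same left-hand side is at most $(\lambda+q)V(x_*)+(2\lambda+q)\|V^G-V\|_\infty$. This proves the second.
\end{proof}

We use three known facts about the moment problem on $\R$.
\begin{enumerate}[label=(\roman*)]
\item If a law on $\R_+$ without an atom at $0$ is indeterminate, then another law \emph{on $\R_+$} has the same moments \cite{Chihara}.
\item If $\mu$ is indeterminate, there is a locally bounded function $K$ on $\mathbb C$ such that $|A(z)|^2\leq K(z)\int|A|^2d\mu$ for all polynomials $A$ \cite[Chapters 1--2]{Akhiezer}.
\item If $\mu$ is determinate and not discrete, then $(1+y^2)^j\mu$ is determinate for all $j\geq1$ \cite{BD}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{ThmDet}]
\emph{Assertion 1).} By Lemma \ref{LemGap} and Theorem \ref{ThmLimit}, it suffices to show that $\inf e_n>0$. Otherwise there are polynomials $P_j\geq w$ on $\R_+$ with $\int(P_j-w)dF\to0$. Being non-negative on $\R_+$, they can be written $P_j=S_j+y\tilde S_j$ with sums of squares $S_j$ and $\tilde S_j$.

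By (i), both $F$ and $yF(dy)$ are indeterminate. By (ii), the $P_j$ are locally bounded on $\mathbb C$, uniformly in $j$. A subsequence converges to an entire function $P_\infty$, with $P_\infty\geq w$ on $\R_+$. By Fatou's lemma, $P_\infty=w$ holds $F$-a.e. The law $F$ has a density and, being indeterminate, unbounded support. So $P_\infty$ vanishes on a set of positive Lebesgue measure, hence everywhere. This contradicts $w(0)>0$.

\emph{Assertion 2).} A measure dominated by a determinate measure is determinate. By (iii), $y^4$ times the law of $\Theta C_1$ is therefore determinate, and Corollary \ref{CorExact} applies. If $N_n\to\infty$, the law of $\Theta C_1\leq C_1$ satisfies Carleman's condition on $\R_+$, so it is determinate by (i).
\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{ThmRate}}

Write $N:=N_n$. Both $\|V_n-V\|_\infty$ and $\Delta_n$ are bounded, so we may assume that $N$ is large. The first lemma is a polynomial form of Bang's argument \cite{Bang}.

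\begin{lemma}\label{LemBang}
Let $M_0=1,M_1,\dots,M_J$ be positive, with $\rho_j:=M_{j-1}/M_j$ non-increasing, and let $0\leq\ell<J$. For $|t|\leq\frac1{2e}\sum_{j=\ell+1}^J\rho_j$ there is a real polynomial $Q_t$ of degree less than $J/2$, continuous in $t$, such that
\[
|\cos(t\sqrt y)-Q_t(y)|\leq\sum_{j=\ell+1}^J\frac{y^{j/2}}{2^jM_j},\qquad y\geq0 .
\]
\end{lemma}

\begin{proof}
Write $t=\sum_{j>\ell}\tau_j$ with $\tau_j$ proportional to $\rho_j$, so that $|\tau_j|\leq\rho_j/(2e)$. Let $P_\ell:=1$. Let $P_j(s)$ be the part of degree less than $j$ of the power series of $e^{i\tau_js}P_{j-1}(s)$. If $P_{j-1}=\sum_lc_ls^l$, Taylor's formula gives, for real $s$,
\[
|e^{i\tau_js}P_{j-1}(s)-P_j(s)|\leq A_j|s|^j,\qquad A_j:=\sum_l|c_l|\frac{|\tau_j|^{j-l}}{(j-l)!}.
\]
Use the norm $\|\sum c_ls^l\|:=\sum|c_l|(2e)^lM_l$. Since $M_{l+l'}\leq M_l\rho_j^{-l'}$ whenever $l+l'\leq j$,
\[
\|P_j\|+A_j(2e)^jM_j\leq e^{2e|\tau_j|/\rho_j}\|P_{j-1}\|\leq e\|P_{j-1}\|.
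\]
Hence $A_j\leq2^{-j}/M_j$. Summing the errors gives $|e^{its}-P_J(s)|\leq\sum_jA_j|s|^j$. The real part of $P_J$ is even in $s$, and we write it as $Q_t(s^2)$.
\end{proof}

For $\phi\in\cC$, put
\[
\phi_x(y):=\frac{\phi(x-y)-\phi(x)+y\phi'(x)}{y^2}=\int_0^1(1-\theta)\phi''(x-\theta y)\,d\theta .
\]

\begin{lemma}\label{LemMain}
Assume that $(\sqrt y+y)f(y)$ is bounded. Let $\kappa(dy):=\lambda y^2\,\mathbb P(\Theta C_1\in dy)$, where $\Theta\in[u_0,1]$ is independent of $C_1$. Let $\kappa'$ be a positive measure on $\R$ with the same moments of orders $0,\dots,n-3$. Let $\phi$ be smooth, with
\begin{equation}\label{Reg}
\int|\phi''|\leq C_0,\qquad\|\phi^{(j)}\|_\infty\leq C_0N^{2j-2}\quad(1\leq j\leq4).
\end{equation}
Then $\big|\int\phi_x\,d(\kappa'-\kappa)\big|\leq CN^{-2}$ for all $x$, where $C$ depends only on $C_0$, $\lambda$, $u_0$ and $F$.
\end{lemma}

\begin{proof}
Let $\omega$ be the image of $\kappa$ under $y\mapsto\sqrt y$. The bound on $f$ gives
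\begin{equation}\label{Dens}
\omega(ds)\leq C\min\{s^4,s^3\}\,ds .
\end{equation}

\emph{Step 1: band-limited functions are close to polynomials.} Take $J:=n-3$ and $M_j:=(m_{j+2}/m_2)^{1/2}$. The ratios $(m_{j-1}/m_j)^{1/2}$ are non-increasing, and Carleman's inequality gives $N\leq e\sum_{j\leq n}(m_{j-1}/m_j)^{1/2}$. Hence $\sum_{j=\ell+1}^J\rho_j\geq N/e-(\ell+3)m_1^{-1/2}$. With $\ell:=\lfloor cN\rfloor\geq1$ and $c$ small, this is at least $N/4$. So Lemma \ref{LemBang} applies for $|t|\leq2T$, where $T:=N/50$.

We have $\int y^jd\kappa\leq CM_j^2$. For $2\leq j\leq J$, apply H\"older's inequality with the largest even integer not exceeding $j$, at which the moments of $\kappa$ and $\kappa'$ agree. This gives $\int|y|^{j/2}d\kappa'\leq(\kappa(\R)\int y^jd\kappa)^{1/2}\leq CM_j$.

Let $v$ be real and even, with spectrum in $[-2T,2T]$ and $\|v\|_{L^1}\leq CN$. Its Fourier transform has $L^1$ norm at most $CN^2$. Integrating $Q_t$ against it, we get a polynomial $Q$ of degree less than $J/2$, with $Q(0)=v(0)$ and
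\begin{equation}\label{Band}
\|v(\sqrt\cdot)-Q\|_{L^2(\kappa)}+\int_{[0,\infty)}|v(\sqrt y)-Q(y)|\,\kappa'(dy)\leq Ce^{-cN}.
\end{equation}

\emph{Step 2: $\kappa'$ has little mass on $\R_-$.} Fix an even Schwartz function $K$ with spectrum in $[-1,1]$, $\int K=1$ and $K(0)\neq0$. Apply Step 1 to $v(s)=K(Ts)/K(0)$. By \eqref{Dens}, the resulting $Q=\prod_i(1-y/z_i)$ satisfies $\int Q^2d\kappa\leq CN^{-5}$. The polynomial $\tilde Q:=\prod_i(1-y/|z_i|)$ satisfies $|\tilde Q|\leq|Q|$ on $\R_+$ and $\tilde Q\geq1$ on $\R_-$. Therefore
\begin{equation}\label{Neg}
\kappa'(\R_-)\leq\int\tilde Q^2d\kappa'=\int\tilde Q^2d\kappa\leq CN^{-5}.
\end{equation}
Now let $v$ and $Q$ be any pair as in Step 1. The measures $\kappa$ and $\kappa'$ agree on $Q$ and on $Q^2$. We bound $\int_{y<0}|Q|d\kappa'$ by the Cauchy--Schwarz inequality and \eqref{Neg}. With \eqref{Band}, this gives
\begin{equation}\label{Compare}
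\Big|\int_{[0,\infty)}v(\sqrt y)\,\kappa'(dy)-\int v\,d\omega\Big|\leq Ce^{-cN}+CN^{-5/2}\|v\|_{L^2(\omega)} .
\end{equation}

\emph{Step 3: one-sided approximation.} Let $g(s):=\phi_x(s^2)$. By \eqref{Reg} and the two expressions for $\phi_x$, we have $|g|\leq C\min\{N^2,s^{-2}\}$ and
\begin{equation}\label{G2}
|g''(s)|\leq C(|s|+N^{-1})^{-4}+4s^{-2}|\phi''(x-s^2)|\,\mathbf 1_{|s|\geq1/N}.
\end{equation}
In particular $\|g\|_{L^1}\leq CN$, $\|g\|_{L^2(\omega)}\leq C$, $\|g''\|_\infty\leq CN^4$ and $\|g''\|_{L^1}\leq CN^3$.

For a kernel $A$, write $A_T(s):=TA(Ts)$. The bounded, rapidly decreasing function $K^{(2)}(s):=-\int_{|s|}^\infty(t-|s|)K(t)dt$ has second derivative $\delta_0-K$. Hence $g-g*K_T=T^{-2}g''*K^{(2)}_T$. The function $Y:=K^2*(1+|\cdot|)^{-6}$ has spectrum in $[-2,2]$ and is comparable to $(1+|s|)^{-6}$. So, for a suitable $C$, the functions
\[
E:=CT^{-2}|g''|*Y_T,\qquad g^\pm:=g*K_T\pm E
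\]
satisfy $g^-\leq g\leq g^+$ and $|g^\pm-g|\leq2E$. Both $g^+$ and $g^-$ are admissible in Step 1.

By \eqref{Dens}, $(Y_T*\omega)(s)\leq C\min\{(|s|+N^{-1})^4,(|s|+N^{-1})^3\}$. Integrate \eqref{G2} against this function. The first term contributes $O(1)$ on $|s|\leq1$. It also contributes $O(1)$ on $|s|>1$, because $Y_T*\omega$ has bounded integral. The second term contributes at most $C\int|\phi''(x-s^2)||s|\,ds\leq C$. Thus $\int E\,d\omega\leq CN^{-2}$. Since $\|E\|_\infty\leq CN^2$, we also get $\|g^\pm\|_{L^2(\omega)}\leq C$.

Applying \eqref{Compare} to $g^+$ and $g^-$ yields
\[
\Big|\int_{[0,\infty)}\phi_x\,d\kappa'-\int\phi_x\,d\kappa\Big|\leq CN^{-2}.
\]
The negative half-line contributes at most $CN^2\cdot N^{-5}$, by \eqref{Neg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRate}, assertion 1)]
Take $\eps:=N^{-2}$. For every law $G$, the mollification $(V^G)_\eps$ in \eqref{Moll} belongs to $\mathbf S^G$. By Proposition \ref{PropV}, it satisfies \eqref{Reg} with $C_0$ independent of $G$.

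Let $\phi:=(V^F)_\eps+AN^{-2}$, and let $\alpha\in\cA_n(x)$ have mixture $\mu$. Let $\theta$ be the weight that $\mu$ gives to continuation, and let $\Theta$ be distributed as the retention conditionally on continuation. The diffusion and jump terms of $\cL^\alpha\phi(x)$ equal the integral of $\phi_x$ against the measure $2a\delta_0+y^2\nu(-dy)$. By \eqref{Sat}, this measure has the same moments of orders $0,\dots,n-3$ as $\theta\kappa$. In particular it vanishes if $\theta=0$. The drift, discount rate and reward are the $\mu$-averages. Lemma \ref{LemMain} therefore gives
\[
\cL^\alpha\phi(x)+r^\alpha\leq\int\big(\cL^u\phi(x)+r(x,u)\big)\mu(du)+C\theta N^{-2}\leq\theta(C-qA)N^{-2}.
\]
For $A$ large, $H_n[\phi]\leq0$, and so $V_n\leq V+CN^{-2}$.

Now let $G\in\cG_n$. By Lemma \ref{LemMain} with $\Theta=u$, one has $|\cL^u_G\phi-\cL^u_F\phi|\leq CN^{-2}$ whenever $\phi$ satisfies \eqref{Reg}. Hence $(V^F)_\eps+AN^{-2}\in\mathbf S^G$ and $(V^G)_\eps+AN^{-2}\in\mathbf S^F$. By minimality, $\|V^G-V\|_\infty\leq CN^{-2}$.
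\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{ThmRate}}

The next lemma is a truncated form of Krein's logarithmic integral argument.

\begin{lemma}\label{LemGrowth}
Assume that $\log C_1$ has a positive log-concave density. If $\deg P\leq n+1$ and $\int|P|dF\leq C_0$, then $|P|\leq e^{CN_n}$ on any given compact subset of $\mathbb C$. The constant $C$ does not depend on $n$ or $P$.
\end{lemma}

\begin{proof}
Write $e^tf(e^t)=e^{-\Phi(t)}$, with $\Phi$ convex, and put $D:=n+1$. For $j\geq0$, let $t_j:=\inf\{t\geq1:\Phi'(t+)\geq j\}$. This is finite because all moments are finite. On $[0,t_D]$,
\[
\Phi^+(t)\leq\bar\Phi(t):=C+\sum_{j=0}^{D-1}(t-t_j)^+ .
\]
Splitting $m_j=\int e^{jt-\Phi(t)}dt$ at $t_{j+1}$ gives $m_j\leq(1+\sup e^{-\Phi})e^{jt_{j+1}}$. Consequently,
\begin{equation}\label{Sum}
1+\sum_{j=0}^De^{-t_j/2}\leq CN_n .
\end{equation}
Let $\pi(y):=y^{-1}(y-1)^{-1/2}$ and $A:=e^{t_D}$. We estimate
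\[
\mathcal I:=\int_\R\frac{\log^+|P(1+s^2)|}{1+s^2}\,ds=\int_1^\infty\log^+|P(y)|\,\pi(y)\,dy .
\]
On $[1,A]$ we use
\[
\log^+|P|\leq\frac{|P|f}\pi+\log^+\pi+\log y+\bar\Phi(\log y).
\]
Since $\int(\log y-t_j)^+\pi(y)dy\leq Ce^{-t_j/2}$, this range contributes at most $CN_n$, by \eqref{Sum}.

For $y\geq A$, the inequalities of Chebyshev and Nikolskii on $[A/2,A]$ give
\[
|P(y)|\leq\Big(\frac{Cy}A\Big)^D\int_{A/2}^A|P(z)|\frac{dz}z\leq C_0\Big(\frac{Cy}A\Big)^De^{\bar\Phi(t_D)} .
\]
This range contributes at most $C(D+\bar\Phi(t_D))e^{-t_D/2}$. Since $(1+t_D-t_j)e^{-t_D/2}\leq2e^{-t_j/2}$, this is again at most $CN_n$. So $\mathcal I\leq CN_n$.

In each of the upper and lower half-planes, the subharmonic function $\log^+|P(1+s^2)|$ is at most the Poisson integral of its boundary values. Its area integral over a fixed square is therefore at most $C\mathcal I$. The sub-mean value inequality finishes the proof.
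\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRate}, assertion 2)]
By Lemma \ref{LemGap}, it suffices to show that $\int|P-w|dF\geq cN_n^{-2}$ whenever $\deg P\leq n+1$. We may assume that $\int|P-w|dF\leq1$. Lemma \ref{LemGrowth} then gives $|P|\leq e^{CN_n}$ on the disc $|z-y_0|\leq1$.

Choose $\delta\leq1/2$ such that $w=ku_*(y_0-y)^+$ and $f\geq c$ on $[y_0-\delta,y_0+\delta]$. Let $m\geq2$ be even. On this interval, $P$ is within $2^{1-m}e^{CN_n}$ of its Taylor polynomial at $y_0$ of degree $m-1$.

Let $U_m$ be the Chebyshev polynomial of the second kind. The function $\operatorname{sign}U_m$ is even and is orthogonal on $[-1,1]$ to the polynomials of degree less than $m$. Integrating between the zeros $\cos\frac{j\pi}{m+1}$ gives
\[
\Big|\int_{-1}^1y^+\operatorname{sign}U_m(y)\,dy\Big|=\frac14\Big(\frac1{\cos\frac\pi{m+1}}-1\Big)\geq\frac c{m^2}.
\]
After rescaling, the $L^1$ distance from $w$ to these polynomials on $[y_0-\delta,y_0+\delta]$ is at least $cm^{-2}$. Hence
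\[
\int|P-w|\,dF\geq cm^{-2}-C2^{-m}e^{CN_n}.
\]
Take for $m$ the least even integer above $C'N_n$, with $C'$ large. The right-hand side is then at least $cN_n^{-2}$.
\end{proof}

\end{document}
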